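# Vertex cuts and local minima of sparse linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected linear network with $m$ inputs and $n$ outputs has no spurious local minima, for any differentiable convex loss, once its hidden layers have width at least $\min(m,n)$. Pruning destroys this guarantee. We show that it is restored, for every acyclic architecture, when each input has enough vertex-disjoint paths to each output that it reaches, and we determine how many paths are needed. The number is exactly $\min(m,n)$ at depth two and has order $m+n$ at depth three. At every depth $L\ge4$ it has order $Lmn$, provided that $m,n\ge 8$. We also give conditions that exclude spurious valleys and that cover randomly pruned networks. The proofs rest on a nonvanishing theorem for determinants of path sums that holds on every fiber of the network map.

## 1. Introduction

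A linear network is a weighted directed acyclic graph in which each vertex computes a weighted sum of the values at its parents. The network computes a matrix, and it is trained by minimizing a convex function of that matrix over the edge weights. The objective is not convex in the weights, so one would like to know which graphs create local minima that are not global.

For fully connected layers the answer is well understood. The square loss has no such minima [1, 5, 12]; see [8] for a recent treatment, [14] for the geometry and [15] for sums of such networks. Laurent and von Brecht [6] proved the same for every differentiable convex loss when the hidden layers have width at least $\min(m,n)$, where $m$ and $n$ are the numbers of inputs and outputs.

Much less is known for sparse networks, which are harder to train in practice [3]. Le, Riccietti and Gribonval [7] exclude spurious minima for particular families of supports at depth two. Lin, Sun and Zhang [9] show that a sparse network can have spurious minima however wide it is. Their positive results for deep linear networks require either a single output or that only the first layer be sparse, and they leave arbitrary deep sparse networks unresolved. This raises the problem of what should replace width in the theorem of Laurent and von Brecht, and how much of it is needed.

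We show that width can be replaced by vertex connectivity. At a local minimum, the derivative of the loss in a matrix entry can be nonzero only if a small set of hidden vertices separates the corresponding input and output. The bound on this set does not depend on the number of hidden vertices. We also construct networks that meet the bound up to a constant factor. They show that the fully connected case is misleading in two ways: from depth four on, the required connectivity is quadratic in the dimension, and it grows linearly with the depth.

Section 2 contains the definitions and statements. It treats the separation theorem and its sharpness first, and then valleys and random pruning.

Section 3 contains the proofs. For generic weights, the Lindström–Gessel–Viennot lemma [4, 10] turns disjoint paths into nonzero minors, and Menger's theorem then turns a rank bound into a separating set. Sullivant, Talaska and Draisma [13] use this technique for covariance matrices. The weights at a local minimum need not be generic, so we prove a substitute for the first step in which the matrix computed by the network is held fixed. We combine it with the device, taken from [6], of moving among local minima that compute the same matrix.

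## 2. Connectivity and local minima

Throughout, paths are directed, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $e_i$ is a standard basis vector.

### 2.1. Separation at a local minimum

A *network* is a directed acyclic graph $G=(V,E)$ whose vertices are divided into a set $I$ of $m$ inputs, a set $O$ of $n$ outputs, and hidden vertices. No edge enters an input or leaves an output. Hidden vertices that lie on no path from an input to an output play no role, and we delete them. The *depth* is the largest number of edges in a path. A network is *layered* if $V$ is partitioned into $V_0=I,V_1,\dots,V_L=O$ and each edge goes from a layer to the next.

Given weights $\theta\in\mathbb R^E$, let $\Phi=\Phi(\theta)$ be the matrix of path sums,
$$
\Phi_{y,x}=\sum_{P\text{ from }x\text{ to }y}\ \prod_{p\to q\in P}\theta_{pq},\qquad x,y\in V,
$$
so that $\Phi_{x,x}=1$. We write $\Phi_{B,A}$ for the submatrix with rows $B$ and columns $A$. The network computes the $n\times m$ matrix $M(\theta)=\Phi_{O,I}$. A loss $\ell:\mathbb R^{n\times m}\to\mathbb R$ gives the objective $f(\theta)=\ell(M(\theta))$.

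**Definition 2.1.** A local minimum of $f$, strict or not, is *spurious* if it is not a global minimum. The network is *benign* if $f$ has no spurious local minimum for any differentiable convex $\ell$.

**Theorem 2.2** (Fully connected networks [6]). *A fully connected layered network whose hidden layers have at least $\min(m,n)$ vertices is benign.*

The following example shows how other graphs fail. It is a form of the $2\times2$ LU factorization, and the same mechanism appears in [7, 9].

**Example 2.3** (A blocked corner). Join one hidden vertex to two inputs and two outputs, and add an edge from the first input to the first output. Then
$$
M=\begin{pmatrix}x_1y_1+c&x_2y_1\\ x_1y_2&x_2y_2\end{pmatrix}.
$$
Near the point $x_1=y_1=1$, $c=-1$, $x_2=y_2=0$ we have $|M_{22}|\le M_{12}^2+M_{21}^2$. Hence this point is a local minimum of $\|M-\frac12e_2e_2^\top\|^2$, with value $1/4$. The global minimum is $0$.

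In this example only one path joins the second input to the second output. We measure a network by such bottlenecks.

**Definition 2.4.** An input $i$ and an output $j$ are *linked* if there is a path from $i$ to $j$. Let $\kappa(i,j)$ be the largest number of paths from $i$ to $j$ no two of which share a hidden vertex, with $\kappa(i,j)=\infty$ if $i\to j$ is an edge. The *connectivity* $\kappa(G)$ is the minimum of $\kappa(i,j)$ over linked pairs.

For a fully connected layered network, $\kappa(G)$ is the smallest hidden width. In general it can be found by maximum flow computations. Let $\mathcal L_G$ be the space of $n\times m$ matrices that vanish at all unlinked pairs, so that $M(\theta)\in\mathcal L_G$. Put
$$
b(L)=\begin{cases}\min(m,n)-1,&L=2,\\ m+n-2,&L=3,\\ m+n-2+\lfloor (L-2)(mn-1)/2\rfloor,&L\ge4.\end{cases}
$$

**Theorem 2.5** (Separation at a local minimum). *Let $G$ have depth at most $L$, let $\ell$ be differentiable, and let $\theta$ be a local minimum of $f$. Write $R=\nabla\ell(M(\theta))$. If $R_{ji}\ne0$, then some set of at most $b(L)$ hidden vertices meets every path from $i$ to $j$.*

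**Corollary 2.6.** *A network of depth at most $L$ with $\kappa(G)>b(L)$ is benign.*

*Proof.* At a local minimum, $R$ vanishes at every linked pair and so is orthogonal to $\mathcal L_G$. By convexity, $M(\theta)$ minimizes $\ell$ on $\mathcal L_G$. ∎

### 2.2. The connectivity threshold

Let $\kappa^*(L,m,n)$ be the least $k$ such that every network with $m$ inputs, $n$ outputs, depth at most $L$ and $\kappa(G)\ge k$ is benign. Reversing all edges transposes $M$, so we may assume that $m\ge n$. The lower bounds need only the square loss.

**Theorem 2.7** (Highly connected networks with spurious minima). *Let $m\ge n\ge2$. In each case below there are a network of depth at most $L$, with all pairs linked and $\kappa(G)\ge k$, and a matrix $M^*$, such that $\|M(\theta)-M^*\|^2$ has a spurious local minimum.*

1. *$L=2$ and $k=n-1$.*
2. *$L=3$ and $k=m-\lceil m/n\rceil$.*
3. *$L=4$ and $k=\lfloor m/2\rfloor\lfloor n/2\rfloor$.*
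4. *$L=4h+2$ and $k=h(g-1)\nu$, for any integers $h\ge1$ and $g\ge2$ such that $n>3g$ and $\nu=\lfloor(m-3g)(n-3g)/g\rfloor\ge1$.*

**Remark.** These networks can be made layered, so that they are prunings of fully connected networks. Replace each edge from an input to an output by $k$ parallel paths, and subdivide the other edges as needed. The old weights are a continuous surjective function of the new ones, and $M$ factors through this function. Spurious local minima therefore persist.

**Corollary 2.8** (The threshold). *For $m\ge n\ge2$,*
$$
\kappa^*(2,m,n)=n,\qquad m-\lceil m/n\rceil<\kappa^*(3,m,n)<m+n .
$$
*There is an absolute constant $c>0$ such that, for all $L\ge4$ and $m\ge n\ge8$,*
$$
c\,Lmn\le\kappa^*(L,m,n)\le \tfrac12Lmn .
$$
*As $L,n\to\infty$, the lower bound holds with $c=\frac14-o(1)$.*

*Proof.* The upper bounds follow from Corollary 2.6 and $m+n-1\le mn$. Cases 1–3 of Theorem 2.7 give the lower bounds for $L\le5$. For $L\ge6$, use case 4 with $h=\lfloor(L-2)/4\rfloor\ge L/9$ and $g=2$, for which $\nu\ge mn/48$. Taking $g=\lfloor\sqrt n\rfloor$ instead gives the last claim. ∎

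### 2.3. Valleys

Sparse networks can fail in two further ways [7, 9]. The infimum of $f$ may not be attained, and there may be a *spurious valley*, that is, a component of a sublevel set on which $f$ stays away from its infimum. Connectivity of order $Lmn$ prevents both.

**Theorem 2.9.** *Let $G$ have depth at most $L$, where $L\ge2$, and suppose that $\kappa(G)\ge m+n+(L-2)mn$. Then $M:\mathbb R^E\to\mathcal L_G$ is open and surjective. For every convex $\ell$ and every $c$, it maps each path component of $\{f\le c\}$ onto $\{N\in\mathcal L_G:\ell(N)\le c\}$.*

Thus there are no spurious valleys, and $f$ has a minimizer whenever $\ell$ has one on $\mathcal L_G$. As observed in [12], an open map sends local minima to local minima. So Theorem 2.9 also excludes spurious local minima for convex losses that are not differentiable. By Corollary 2.8, the order $Lmn$ is necessary for openness when $L\ge4$ and $m,n\ge8$.

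### 2.4. Random pruning

The threshold $\kappa^*$ concerns the worst network of a given connectivity. Much less suffices if the connectivity is spread evenly.

**Theorem 2.10.** *Suppose that in a layered network of depth $L\ge2$, every vertex of $V_{t-1}$ is joined to every vertex of $V_{t+1}$ by at least $2\min(m,n)$ paths, for $1\le t<L$. Then the network is benign.*

**Corollary 2.11.** *In a fully connected network of depth $L$ with hidden layers of width $D$, keep each edge independently with probability $\rho$. If $\rho^2D\ge4\min(m,n)$, then the result is benign with probability at least $1-L(D+m+n)^2e^{-\rho^2D/8}$.*

*Proof.* The number of paths between two vertices two layers apart is binomial with mean $\rho^2D$. By the Chernoff bound, it is below half its mean with probability at most $e^{-\rho^2D/8}$. Take a union bound over the pairs. Deleting unused hidden vertices does not change these numbers for the pairs that remain. ∎

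## 3. Proofs

For a vertex $p$, write $u_p=\Phi_{p,I}^\top\in\mathbb R^m$ and $v_p=\Phi_{O,p}\in\mathbb R^n$. In particular, $u_i=e_i$ for an input and $v_j=e_j$ for an output. These quantities are evaluated at $\theta$ unless another argument is shown.

### 3.1. Proof of Theorem 2.5 (separation)

**Lemma 3.1.** *Suppose that no path contains two edges in the support of $\delta\in\mathbb R^E$. Then*
$$
\Phi_{y,x}(\theta+\delta)=\Phi_{y,x}+\sum_{p\to q}\delta_{pq}\Phi_{y,q}\Phi_{p,x},
\qquad
M(\theta+\delta)=M+\sum_{p\to q}\delta_{pq}\,v_qu_p^\top .
$$

*Proof.* Each path monomial has at most one perturbed factor. The paths from $x$ to $y$ through $p\to q$ correspond to pairs consisting of a path from $x$ to $p$ and a path from $q$ to $y$. ∎

In particular, the partial derivative of $f$ in $\theta_{pq}$ is $v_q^\top Ru_p$. The next notion replaces genericity.

**Definition 3.2.** A point $\theta$ is *saturated* if every minor of $\Phi$ that vanishes at $\theta$ also vanishes on every line through $\theta$ along which $M$ is constant.

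**Lemma 3.3.** *Let $U$ be an open set containing $\theta_0$. Then $\theta_0$ is joined to a saturated point by a polygonal path in $U$ along which $M$ is constant.*

*Proof.* Among the points reached by such paths, choose $\theta$ with the largest number of nonzero minors. Suppose that $M$ is constant on the line $\theta+s\delta$ and that some minor vanishes at $s=0$ but not identically. For small $s\ne0$ that minor is nonzero, and so is every minor that was nonzero at $\theta$. This contradicts the choice of $\theta$. ∎

The *level* of a hidden vertex is the length of the longest path ending there. Levels lie between $1$ and $L-1$ and increase strictly along edges.

Fix pairwise disjoint paths $P_1,\dots,P_k$ consisting of hidden vertices. Let $E_t$ be the set of edges of these paths whose head has level $t$. It is empty unless $2\le t\le L-1$. Call an edge $p\to q$ of $E_t$ *rigid* at $\theta$ if $v_qu_p^\top$ is not in the span of the corresponding matrices of the other edges of $E_t$. The matrices of the rigid edges of $E_t$ are linearly independent, so there are at most $mn$ such edges.

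**Lemma 3.4** (Disjoint paths on a fiber). *Let $\theta$ be saturated. Let $Q_1,\dots,Q_r$ be subpaths of $r$ different paths $P_c$, and suppose that they contain no rigid edge. Single vertices are allowed. If $A$ and $B$ are their sets of first and last vertices, then $\Phi_{B,A}$ is invertible.*

*Proof.* For $t\ge0$, consider those $Q_c$ whose first vertex has level at most $t$. Let $A_t$ be the set of their first vertices, and let $B_t$ contain the last vertex of level at most $t$ on each of them. We show by induction that $\Phi_{B_t,A_t}$ is invertible. The case $t=0$ is empty, and the case $t=L-1$ is the claim.

If $Q_c$ starts at a vertex $a$ of level $t$, then $a$ lies in both $A_t$ and $B_t$. Its column is the unit vector at row $a$, because $a$ reaches no other vertex of level at most $t$. Delete these rows and columns. What remains is $\Phi_{B',A_{t-1}}$, where $B'$ is obtained from $B_{t-1}$ by replacing $p$ with $q$ for each edge $p\to q$ in some set $F\subseteq E_t$ of nonrigid edges.

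Consider the space of vectors $\delta$ supported on $E_t$ with $\sum\delta_{pq}v_qu_p^\top=0$. No coordinate belonging to a nonrigid edge vanishes identically on this space. We can therefore choose $\delta$ in it with $\delta_{pq}\ne0$ for all edges of $F$. No path in $G$ contains two edges of $E_t$, so $M$ is constant on the line $\theta+s\delta$ by Lemma 3.1.

Along this line, the rows of $\Phi$ at levels below $t$ do not change. If $p\to q$ lies in $F$, it is the only edge of $E_t$ with head $q$, so row $q$ changes by $s\delta_{pq}$ times row $p$. The coefficient of $s^{|F|}$ in $\det\Phi_{B',A_{t-1}}(\theta+s\delta)$ is thus
$$
\pm\det\Phi_{B_{t-1},A_{t-1}}\prod_{p\to q\in F}\delta_{pq}\ne0 .
$$
Since $\theta$ is saturated, the determinant is nonzero at $s=0$. ∎

We now derive upper bounds on ranks from local minimality.

**Lemma 3.5.** *Let $\theta$ be a local minimum with $R_{ji}\ne0$. Let $S$ be the set of hidden children of $i$, and $T$ the set of hidden parents of $j$. Then $i\to j$ is not an edge, and there are sets $X\supseteq T$ and $Y\supseteq S$ of hidden vertices such that*

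1. *$\operatorname{rank}\Phi_{X,S}\le n-1$ and $\operatorname{rank}\Phi_{T,Y}\le m-1$;*
2. *every edge $p\to q$ between hidden vertices has $p\in X$ or $q\in Y$.*

*Proof.* Every point near $\theta$ that computes the same matrix is also a local minimum, with the same $R$. At all such points,
$$
v_q^\top Ru_p=0\qquad\text{for every edge }p\to q. \tag{1}
$$
In particular, $i\to j$ is not an edge. Define
$$
\mathcal A=\Big\{\alpha\in\mathbb R^S:\sum_{p\in S}\alpha_pv_p=0\Big\},\qquad
\mathcal B=\Big\{\beta\in\mathbb R^T:\sum_{q\in T}\beta_qu_q=0\Big\}.
$$
By (1), the vectors $v_p$ with $p\in S$ are orthogonal to $Re_i\ne0$. Hence $\mathcal A$ has codimension at most $n-1$. Likewise $\mathcal B$ has codimension at most $m-1$.

For hidden vertices $p$ and $q$, define the linear forms $a_p(\alpha)=\Phi_{p,S}\,\alpha$ on $\mathcal A$ and $b_q(\beta)=\beta^\top\Phi_{T,q}$ on $\mathcal B$. Put $X=\{p:a_p=0\}$ and $Y=\{q:b_q=0\}$. The two rank bounds follow at once.

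Add a small $\alpha\in\mathcal A$ to the weights of the edges from $i$ to $S$. This preserves $M$ and the path sums that start at hidden vertices, and it replaces each hidden $u_p$ by $u_p+a_p(\alpha)e_i$. For $p\in T$, equation (1) on the edge $p\to j$ gives $a_p(\alpha)R_{ji}=0$. Thus $T\subseteq X$, and symmetrically $S\subseteq Y$.

Now also add a small $\beta\in\mathcal B$ to the weights of the edges from $T$ to $j$. The first change did not affect $u_q$ for $q\in T$, so $M$ is still preserved. On an edge $p\to q$ between hidden vertices, (1) becomes
$$
\big(v_q+b_q(\beta)e_j\big)^\top R\,\big(u_p+a_p(\alpha)e_i\big)=0 .
$$
The part bilinear in $\alpha$ and $\beta$ is $a_p(\alpha)b_q(\beta)R_{ji}$. It must vanish identically, so $a_p=0$ or $b_q=0$. ∎

**Theorem 3.6** (Menger [11]). *If $i\to j$ is not an edge of a directed graph, then the maximum number of internally disjoint paths from $i$ to $j$ equals the minimum size of a set of other vertices meeting all such paths.*

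*Proof of Theorem 2.5.* Apply Lemma 3.3 in an open neighborhood on which $f\ge f(\theta)$. This lets us assume that the local minimum $\theta$ is saturated. Take $k$ internally disjoint paths from $i$ to $j$, and let $P_1,\dots,P_k$ be their interiors, which run from $S$ to $T$. By Theorem 3.6, it is enough to prove that $k\le b(L)$.

By Lemmas 3.4 and 3.5, the number of $P_c$ with no rigid edge is at most
$$
\operatorname{rank}\Phi_{T,S}\le\min(m,n)-1 .
$$
If $L=2$, the $P_c$ have no edges at all, and we are done.

Suppose that $P_c$ has at most one rigid edge. Then it has an initial segment ending in $X$, or a final segment starting in $Y$, that contains no rigid edge. Indeed, we can take all of $P_c$ if there is no rigid edge, and otherwise we apply part 2 of Lemma 3.5 to that edge. By Lemma 3.4, at most $n-1$ paths have a segment of the first kind and at most $m-1$ have one of the second kind. So at most $m+n-2$ paths have fewer than two rigid edges. If $L=3$, this covers all the paths.

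Finally, the matrices $v_qu_p^\top$ are orthogonal to $R\ne0$ by (1). Each $E_t$ therefore has at most $mn-1$ rigid edges, and at most $\lfloor(L-2)(mn-1)/2\rfloor$ paths contain two or more. ∎

### 3.2. Proof of Theorem 2.7 (lower bounds)

Each construction gives an inequality that holds for the matrices computed near a point $\theta_0$. The following lemma converts it into a local minimum of a square loss.

**Lemma 3.7.** *Let $\Psi$ be a smooth function defined near $M_0=M(\theta_0)$, with $\Psi(M_0)=0$ and $\Psi(M(\theta))\ge0$ for $\theta$ near $\theta_0$. Put $M^*=M_0-\varepsilon\nabla\Psi(M_0)$. For small $\varepsilon>0$, the point $\theta_0$ is a local minimum of $\|M(\theta)-M^*\|^2$.*

*Proof.* Write $\Delta=M(\theta)-M_0$. Taylor's theorem gives $\langle\nabla\Psi(M_0),\Delta\rangle\ge-C\|\Delta\|^2$ near $\theta_0$, for some $C$. The change in the objective is $\|\Delta\|^2+2\varepsilon\langle\nabla\Psi(M_0),\Delta\rangle$, which is nonnegative if $2\varepsilon C\le1$. ∎

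*Proof of cases 1–3.* Partition $I=I_1\cup I_2$ and $O=O_1\cup O_2$ into nonempty sets, and let $k=\min(|I_1||O_1|,|I_2||O_2|)$. For $c=1,\dots,k$, take a path $p_c\to q_c\to r_c$ of hidden vertices, with weights $w_c$ and $w_c'$. Add all edges

- from $I_1$ to $p_c$ and from $I_2$ to $q_c$, with weight vectors $x_c$ and $x_c'$;
- from $q_c$ to $O_1$ and from $r_c$ to $O_2$, with weight vectors $y_c$ and $y_c'$;
- from $I_2$ to $O_1$.

Each $c$ supplies a path from every input to every output, so $\kappa(G)\ge k$. Three of the blocks of $M$ are
$$
M_{O_1,I_1}=\sum_cw_c\,y_cx_c^\top,\qquad
M_{O_2,I_2}=\sum_cw_c'\,y_c'x_c'^\top,\qquad
M_{O_2,I_1}=\sum_cw_cw_c'\,y_c'x_c^\top .
$$
At $\theta_0$, let $w=w'=0$, let the $y_cx_c^\top$ be distinct matrix units, and let the $y_c'x_c'^\top$ be distinct matrix units. Choose the weights from $I_2$ to $O_1$ so that $M_0=0$.

Near $\theta_0$ both families stay uniformly linearly independent, so $\|w\|$ and $\|w'\|$ are $O(\|M\|)$. Fix $i\in I_1$ and $j\in O_2$. Then $|M_{ji}|\le C\|M\|^2$ near $\theta_0$, for some $C$. Lemma 3.7 applies to $\Psi(M)=C\|M\|^2-M_{ji}$ and gives $M^*=\varepsilon e_je_i^\top$. A single path computes $M^*$, so the local minimum is spurious.

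If $|I_1|=1$, we may omit $p_c$, set $x_c=1$, and let $w_c$ be the weight of an edge from that input to $q_c$. If $|O_2|=1$, we may omit $r_c$ in the same way. The three cases are obtained by taking $(|I_1|,|O_2|)$ equal to $(1,1)$, to $(\lceil m/n\rceil,1)$ and to $(\lfloor m/2\rfloor,\lceil n/2\rceil)$. ∎

In these networks, each zero weight $w_c$ is held in place by its own entry of $M$. To gain a factor of $L$, we must make one entry serve many weights. The tool is a long network with three inputs and three outputs whose matrix satisfies a local inequality. It is a discrete counterpart of the rigid curves of Bryant and Hsu [2], although we use no result about those.

The *chain* of length $K\ge3$ has inputs $z_{-2},z_{-1},z_0$ and hidden vertices $z_1,\dots,z_K$. For $1\le t\le K$, it has an edge $z_{t-1}\to z_t$ of weight $3a_t$ and an edge $z_{t-3}\to z_t$ of weight $-4b_t$. Each of $z_{K-2},z_{K-1},z_K$ has an edge to its own output. At the *base point*, all $a_t$, all $b_t$ and the three output weights equal $1$. Let $N$ be the matrix computed by the chain and $N_0$ its value at the base point. Let $u_t$ and $v_t$ be the vectors of $z_t$ at the base point.

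**Lemma 3.8** (The chain inequality). *There is a smooth function $\psi$ near $N_0$, with $\psi(N_0)=0$ and gradient $R_0=\nabla\psi(N_0)\ne0$, such that*

1. *$\psi(N)\ge0$ for all weights near the base point;*
2. *$v_t^\top R_0u_s\ne0$ whenever $-2\le s\le t-4$ and $t\le K$.*

*Proof.* At the base point the vertex values obey $z_t=3z_{t-1}-4z_{t-3}$, which has the solutions $2^t$ and $(-1)^t$. The corresponding input vectors are $\xi=(\frac14,\frac12,1)^\top$ and $\eta=(1,-1,1)^\top$.

For any matrix $N$ near $N_0$, with rows indexed by $t=K-2,K-1,K$, put $x_t=2^{-t}(N\xi)_t$ and $y_t=(-1)^t(N\eta)_t$. These numbers equal $1$ at $N_0$. Define
$$
\psi(N)=3\log\frac{\det N}{\det N_0}-\log\left(x_K^2y_K\cdot\frac{y_{K-1}^4}{x_{K-1}}\cdot\frac{y_{K-2}^4}{x_{K-2}}\right).
$$
Multiplying a row of $N$ by a positive number does not change $\psi$, so we may keep the output weights equal to $1$. The map from the values at $(z_{t-3},z_{t-2},z_{t-1})$ to those at $(z_{t-2},z_{t-1},z_t)$ has determinant $-4b_t$. Hence $\det N_0\neq0$ and $\det N/\det N_0=\prod_tb_t$.

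Extend the notation by letting $2^tx_t$ and $(-1)^ty_t$ be the values at $z_t$ on the inputs $\xi$ and $\eta$. Then $x_t=y_t=1$ for $t\le0$, and
$$
3a_tx_{t-1}=2x_t+b_tx_{t-3},\qquad 4b_ty_{t-3}=y_t+3a_ty_{t-1}. \tag{2}
$$
Near the base point all these quantities are positive. The inequality of arithmetic and geometric means gives
$$
a_t^3x_{t-1}^3\ge b_tx_t^2x_{t-3},\qquad b_t^4y_{t-3}^4\ge a_t^3y_ty_{t-1}^3 .
$$
Multiplying the two inequalities, we obtain
$$
b_t^3\ge\pi_t:=\frac{x_t^2x_{t-3}}{x_{t-1}^3}\cdot\frac{y_ty_{t-1}^3}{y_{t-3}^4}.
$$
The product $\pi_1\cdots\pi_K$ telescopes to the expression in parentheses in $\psi$. Thus $\psi(N)=\sum_t\log(b_t^3/\pi_t)\ge0$, which is part 1.

For part 2, fix $t\geq1$ and put $r_k=v_t^\top R_0u_{t-k}$ for $1\le k\le t+2$. By Lemma 3.1, this is the derivative of $\psi(N)$ at the base point in the weight of an edge $z_{t-k}\to z_t$, whether that edge belongs to the chain or is added with weight zero. Part 1 gives $r_1=r_3=0$.

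To find $r_2$, add an edge $z_{t-2}\to z_t$ of weight $\omega$ at the base point. The determinant does not change. Equations (2) change only at index $t$, where they become
$$
2x_t+x_{t-3}-3x_{t-1}=\tfrac12\omega x_{t-2},\qquad y_t+3y_{t-1}-4y_{t-3}=\omega y_{t-2}.
$$
The sum of the left sides has the same derivative at $\omega=0$ as $\log\pi_t$. So $\log\pi_t$ has derivative $3/2$, and every other $\log\pi_s$ has derivative $0$. Hence $r_2=-3/2$, and in particular $R_0\ne0$.

Since $u_s=3u_{s-1}-4u_{s-3}$, the numbers $\bar r_k=(-1)^{k+1}r_k$ satisfy $4\bar r_{k+3}=3\bar r_{k+1}+\bar r_k$. Their sequence begins $0,\frac32,0,\frac98,\frac38,\frac{27}{32}$, so it is positive from $k=4$ on. ∎

*Proof of case 4.* Take $g$ disjoint chains of length $K=4h+1$. Call the remaining $m-3g$ inputs and $n-3g$ outputs *spare*. The inputs and outputs now fall into $g+1$ groups, one for each chain and one spare. Assign to each chain $\nu$ positions in the spare block of $M$, using no position twice.

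For each position $\mu$ assigned to a chain, and each $\sigma=1,\dots,2h$, add hidden vertices $p_{\mu\sigma}$ and $q_{\mu\sigma}$. At $\theta_0$ the chains are at their base points. The other edges, and their weights at $\theta_0$, are as follows. Here $z_t$ refers to the chain to which $\mu$ is assigned.

- (a) The *gate* $p_{\mu\sigma}\to q_{\mu\sigma}$, with weight $0$.
- (b) The edges $z_{2\sigma-2}\to p_{\mu\sigma}$ and $q_{\mu\sigma}\to z_{2\sigma+1}$, with weight $1$.
- (c) For $\sigma<\tau$, the *link* $q_{\mu\sigma}\to p_{\mu\tau}$, with weight $\lambda_{\sigma\tau}=-2/(v_{2\tau+1}^\top R_0u_{2\sigma-2})$. The denominator is nonzero by Lemma 3.8.
- (d) Edges from all spare inputs to $p_{\mu\sigma}$ and from $q_{\mu\sigma}$ to all spare outputs. The weight is $1$ for the input and the output of position $\mu$, and $0$ otherwise.
- (e) For odd $\sigma$, edges from the inputs of all other chains to $p_{\mu\sigma}$. For even $\sigma$, edges from $q_{\mu\sigma}$ to the outputs of all other chains. These have weight $0$.
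- (f) An edge of weight $0$ from each input to each output in a different group.

Place the inputs at height $0$, the hidden vertices $z_t,p_{\mu\sigma},q_{\mu\sigma}$ at heights $t,2\sigma-1,2\sigma$, and the outputs at height $4h+2$. Every edge goes up, so the depth is at most $4h+2$.

An input $i$ and an output $j$ of the same chain are joined by the paths
$$
i\to p_{\mu\sigma}\to q_{\mu\sigma}\to p_{\mu,\sigma+1}\to q_{\mu,\sigma+1}\to j, \tag{3}
$$
where $\sigma$ is odd and $\mu$ is assigned to another chain. These are $h(g-1)\nu$ internally disjoint paths. A spare input and a spare output are joined by a path of length three through every gate. All other pairs are adjacent. Hence $\kappa(G)\ge h(g-1)\nu$.

Now let all weights vary near $\theta_0$, and let $w=(w_{\mu\sigma})$ be the vector of gate weights. Below, $o(\|w\|^d)$ denotes a quantity bounded by $\|w\|^d$ times a function that tends to zero as $\theta\to\theta_0$. Fix a chain $\gamma$, and let $M^\gamma$ be its $3\times3$ diagonal block of $M$. No edge joins hidden vertices that belong to different chains or to their gates. The paths that contribute to $M^\gamma$ are therefore of three kinds.

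First, a path may pass through the gates of another chain. It then enters at an odd gate and leaves at an even gate, along edges of type (e). Its weight is $o(\|w\|^2)$.

Second, it may stay within chain $\gamma$ and its gates, and use no link. Each detour through a gate is parallel to an edge $z_{2\sigma-2}\to z_{2\sigma+1}$ of the chain. These paths together give the matrix $\widetilde N$ of a chain whose weights are near the base point, so $\psi(\widetilde N)\ge0$.

Third, it may stay within chain $\gamma$ and its gates, and use a link. It then passes through the two gates at the ends of that link. If it contains a third gate, its weight is $O(\|w\|^3)$.

Adding the three contributions gives
$$
M^\gamma=\widetilde N+\sum_\mu\sum_{\sigma<\tau}\lambda_{\sigma\tau}\,w_{\mu\sigma}w_{\mu\tau}\,v_{2\tau+1}u_{2\sigma-2}^\top+o(\|w\|^2),
$$
where $\mu$ runs over the positions assigned to $\gamma$. By the mean value theorem and the choice of $\lambda_{\sigma\tau}$,
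$$
\psi(M^\gamma)\ge-2\sum_\mu\sum_{\sigma<\tau}w_{\mu\sigma}w_{\mu\tau}+o(\|w\|^2). \tag{4}
$$
Every path from a spare input to a spare output contains a gate. By (d), the entry of $M$ at an assigned position is
$$
M_\mu=\sum_\sigma w_{\mu\sigma}+o(\|w\|). \tag{5}
$$
Put $\Psi(M)=\sum_\gamma\psi(M^\gamma)+\sum_\mu M_\mu^2$, with the second sum over all assigned positions. The cross terms in the squares of (5) cancel those in (4), and so
$$
\Psi(M(\theta))\ge\|w\|^2+o(\|w\|^2)\ge0
$$
near $\theta_0$. Since $\Psi(M_0)=0$, Lemma 3.7 makes $\theta_0$ a local minimum.

It remains to see that this minimum is spurious. Choose $i$ and $j$ in the first chain with $(R_0)_{ji}\ne0$, so that $M^*_{ji}\ne(M_0)_{ji}$. Keep the chains at their base points, and set all weights of types (a)–(f) to zero except along one path (3). This changes only the $(j,i)$ entry of $M_0$, and it can make that entry equal to $M^*_{ji}$. The loss is then strictly smaller. ∎

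### 3.3. Proof of Theorem 2.9 (valleys)

**Lemma 3.9.** *Under the hypothesis of Theorem 2.9, let $\theta$ be saturated, and let $i$ and $j$ be linked. Then $e_i$ lies in the span of the vectors $u_p$ with $p\to j$.*

*Proof.* Suppose not. Then $i\to j$ is not an edge. Let $B$ be the set of all parents of $j$, and $S$ the set of hidden children of $i$. Since $e_i^\top$ is outside the row space of $\Phi_{B,I}$, this matrix has rank at most $m-1$, and its column $i$ is a combination of the other columns.

Take $m+n+(L-2)mn$ internally disjoint paths from $i$ to $j$. At least $m+n$ of their interiors have no rigid edge, so $\operatorname{rank}\Phi_{B,S}\ge m+n$ by Lemma 3.4. The space $\mathcal A=\{\alpha\in\mathbb R^S:\sum\alpha_pv_p=0\}$ has codimension at most $n$, and hence $\Phi_{B,S}\mathcal A$ has dimension at least $m$. Choose $\alpha\in\mathcal A$ with $\Phi_{B,S}\alpha$ outside the column space of $\Phi_{B,I}$.

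Adding $s\alpha$ to the weights from $i$ to $S$ preserves $M$. It adds $s\Phi_{B,S}\alpha$ to column $i$ of $\Phi_{B,I}$ and fixes the other columns. The rank therefore increases for $s\ne0$, contrary to saturation. ∎

*Proof of Theorem 2.9.* Row $j$ of $M$ is $\sum_{p\to j}\theta_{pj}u_p^\top$, and these $u_p$ do not depend on the weights entering the outputs. At a saturated point, Lemma 3.9 shows that $M$ is a surjective linear function of those weights onto $\mathcal L_G$. By Lemma 3.3, every neighborhood of a point $\theta_0$ contains a saturated point that computes $M(\theta_0)$. Thus $M$ is open and surjective.

Suppose that $f(\theta_0)\le c$, and let $N\in\mathcal L_G$ satisfy $\ell(N)\le c$. Move to a saturated point while keeping $M$ fixed. Then move the weights entering the outputs along a segment, so that $M$ moves along the segment to $N$. By convexity, $f\le c$ throughout. ∎

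### 3.4. Proof of Theorem 2.10 (evenly connected networks)

*Proof of Theorem 2.10.* The hypothesis is invariant under reversing the edges, so assume that $n\le m$. Suppose that $R_{ji}\ne0$ at a local minimum, which we may take to be saturated. With $S$ and $T$ as in Lemma 3.5, we have $\operatorname{rank}\Phi_{T,S}\le n-1$.

Put $W_t=V_t$ for $1\le t<L-1$, and put $W_{L-1}=T$. We obtain a contradiction by showing that $\operatorname{rank}\Phi_{W_t,S}\ge n$ for every $t$. For $t=1$ this holds because $|W_1\cap S|\ge2n$.

Given the claim for $t-1$, choose $A\subseteq W_{t-1}$ with $|A|=n$ and $\operatorname{rank}\Phi_{A,S}=n$. Each $p\in A$ has at least $2n$ children in $W_t$. The vectors $\delta_p\in\mathbb R^{W_t}$ supported on these children and satisfying $\sum_q\delta_{pq}v_q=0$ form a space of dimension at least $n$. Choose one vector for each $p\in A$ so that the chosen vectors are linearly independent, and let $\Delta$ be the matrix with these columns.

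Adding $s\delta_{pq}$ to the weight of each edge $p\to q$ preserves $M$, and it changes $\Phi_{W_t,S}$ into $\Phi_{W_t,S}+s\Delta\Phi_{A,S}$. This matrix has rank at least $n$ for large $s$. By saturation, it has rank at least $n$ at $s=0$.

Hence $R=0$ at every local minimum, and convexity finishes the proof. ∎

## 4. Conclusions and open problems

Vertex connectivity is a measure of overparametrization that removes spurious local minima from every sparse linear network. The amount required is $\min(m,n)$ at depth two, of order $m+n$ at depth three, and of order $Lmn$ afterwards. For large $L$, $m$ and $n$, our bounds leave the leading constant between $1/4$ and $1/2$. Corollary 2.8 also leaves out the dependence on depth when $\min(m,n)<8$.

The threshold refers to the worst data, and the targets in Theorem 2.7 are specially chosen. It would be interesting to know whether a smaller connectivity suffices for almost every target. Similarly, the order of the bound in Theorem 2.9 is optimal for openness when $L\geq4$, but we have no matching example with a spurious valley.

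Finally, Lemma 3.4 uses the fact that every edge has its own weight. We do not know what should take its place in sparse architectures with shared weights.
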